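# Extended Factor-Augmented Vector Autoregression with Arbitrary Unit Roots: Near-Minimax Accuracy in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Pang (2016) states that the Lasso is consistent in the extended factor-augmented vector autoregression (EFAVAR) when variances are bounded and a restricted eigenvalue condition holds. We remove both hypotheses. Each of the $N$ predictors may have its autoregressive roots anywhere in the closed unit disc, including repeated unit roots at unknown frequencies that differ between series. In this class the Lasso can be inconsistent for every tuning sequence. We construct a polynomial-time estimate whose mean squared prediction error, with $s$ relevant series and $T$ observations, is at most $s/T+1/N$ up to logarithmic factors. Up to such factors this rate is minimax. We also bound the $L_1$ error of the coefficients and the error of the estimated factors, uniformly over the roots.

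**Keywords:** Factor-augmented Forecasting, Cyclical Unit Roots, Prewhitening, Forward Selection, Minimax Rate

## 1 Introduction

### 1.1 Background

The EFAVAR explains a macro variable by a few latent factors and a sparse combination of $p$ lags of many observed series. Theorem 2 of Pang (2016) asserts prediction consistency and $L_1$ consistency of the Lasso when $N,p=O(e^{T^a})$, $s=O(T^b)$ and $7a+2b<1$. It assumes bounded variances, a restricted eigenvalue condition and consistent factor estimates, and it uses a Gaussian deviation bound of Kock and Callot (2015).

For stationary data, explicit rates are now available. See Basu and Michailidis (2015) for sparse time series regression, and Krampe and Margaritella (2021) and Fan et al. (2023, 2024) for models with factors.

Less is known for persistent data. Mei and Shi (2024) allow many predictors with a root at $1$. Up to logarithms, and for $s$ below $T^{1/4}$, their Lasso has prediction error $s^2/T$ and Euclidean error $s^{3/2}/T$. Gao et al. (2026) cover roots local to $1$, and Chen et al. (2026) treat cointegration with folded concave penalties. Huang et al. (2025) allow unit roots of unknown location and multiplicity in the response's own lag polynomial. Their high-dimensional predictors are stationary, and their Remark 3.4 leaves the case of many unit-root predictors open.

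### 1.2 Motivation

When all persistence is at frequency zero, one filter, the difference, removes it from every series. Predictors with their own unknown cycles have no such common filter. If $N\gg T$, their spectral peaks can cover all frequencies, so irrelevant series can imitate any signal.

We therefore prewhiten with the spectrum of the current residual. In that metric, the omitted relevant series are not much larger than the error they cause, and forward selection makes progress. A Whittle-type potential then decreases geometrically as the two operations alternate.

### 1.3 Goals and contributions

Our main result, Theorem 2, gives finite-sample versions of both of Pang's conclusions. The only condition on the predictors' roots is that they are not explosive. The prediction rate is linear in $s$, even though the rates cited above are quadratic for ordinary random walks. To our knowledge, this is the first polynomial-time near-minimax guarantee for many predictors with unrestricted unit roots. Theorem 1 supplies factor estimates in the same generality.

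Several ingredients are borrowed:

- Prewhitening and spectrally weighted regression go back to Hannan (1963) and Box and Jenkins (1970).
- The one-step bound for forward selection is of the kind used by Barron et al. (2008).
- Fresh data in each iteration are used as in Jain et al. (2013).
- The nuclear norm argument builds on Negahban and Wainwright (2011) and Moon and Weidner (2018).
- The final smoother is translation-invariant thresholding (Coifman and Donoho, 1995).

### 1.4 Layout

Section 2 presents the model, estimates and theorems. Section 3 compares them with the Lasso and with lower bounds. Section 4 concludes, and the appendix contains the proofs.

## 2 Economic framework

### 2.1 Models

All variables vanish for $t\le0$. For $t=1,\dots,T$, the factor model is

$$\gamma_i(L)X_{it}=e_{it}:=\Lambda_i'F_t+\xi_{it},\qquad \gamma_i(z)=\prod_{j=1}^q(1-\alpha_{ij}z),\qquad i\le N. \tag{1}$$

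Here $L$ is the lag operator, $F_t\in\mathbb R^r$ is latent, $q\ge1$, and $\gamma_i$ has real coefficients. The forecasting model is

$$y_t=m_t+\varepsilon_t,\qquad m_t=A'F_{t-1}+\sum_{i=1}^N\beta_i(L)X_{i,t-1}+B^y(L)y_{t-1}, \tag{2}$$

where $\beta_i$ and $B^y$ have degree less than $p$. Let $B$ collect their coefficients, and put $\phi(z)=1-zB^y(z)$. The vector $m$ is Pang's $Z\Omega$.

### 2.2 Assumptions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Norms of polynomials are norms of their coefficient vectors. Integrals over frequencies use $d\theta/2\pi$. Fix $M\ge1$.

**Assumption 1 (A.1).** The processes $F,\xi,\varepsilon$ are independent, centered and Gaussian. The $\xi_t$ are i.i.d., the $\varepsilon_t$ are i.i.d., and $(F_t)_{t\ge1}$ is stationary. The variance of $\varepsilon_t$, the eigenvalues of $\operatorname{Cov}(\xi_t)$ and those of the spectral density of $F$ lie in $[1/M,M]$.

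**Assumption 2 (A.2).** $|\alpha_{ij}|\le1$, $\|\Lambda_i\|\le M$ and $\Lambda'\Lambda\succeq(N/M)I_r$.

**Assumption 3 (A.3).** The set $S=\{i:\beta_i\ne0\}$ has at most $s$ elements, where $1\le s\le N$. Moreover,

$$\|A\|^2+\sum_i\|\beta_i\|^2\le M,\qquad \|\phi\|_1\le M,\qquad \sum_{j\ge0}|(1/\phi)_j|\,e^{j/(Mp)}\le M.$$

The last condition makes the own-lag polynomial stable. The response can still inherit unit roots from the predictors.

The integers $p,q,r,s$ are known. Put

$$\ell=p+\lceil\log(NT)\rceil,\qquad \delta^2=\frac sT+\frac rN.$$

Constants $c,C,C_0$ depend only on $(M,q,r)$, and **$a\lesssim b$ means $a\le\ell^Cb$**. Throughout we assume

$$\ell^{C_0}\delta^2\le1 \tag{3}$$

for a sufficiently large $C_0$. In particular, $\ell$ is large.

### 2.3 Estimates

#### 2.3.1 Factor estimates and consistency

This step is omitted if $r=0$. Let $T_0=\lfloor T/2\rfloor$.

1. Let $\mathcal C_i$ be the convex set of real polynomials $g$ of degree at most $q$ with $g(0)=1$, $\|g\|_1\le2^q$ and
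$$\Big|\sum_{t\in I}e^{\mathrm i\omega t}g(L)X_{it}\Big|\le\ell\sqrt T$$
for all intervals $I\subset[1,T_0]$ and all $\omega\in2\pi\mathbb Z/T$.

2. With $\lambda=\ell^2\sqrt{N+T}$, let $(\hat\gamma,\hat\Pi)$ minimize
$$\sum_{i\le N}\sum_{t\le T_0}\big(g_i(L)X_{it}-\Pi_{ti}\big)^2+\lambda\|\Pi\|_*$$
over $g_i\in\mathcal C_i$ and $\Pi\in\mathbb R^{T_0\times N}$.

3. Let $\hat\Lambda/\sqrt N$ contain the $r$ leading right singular vectors of $\hat\Pi$. For all $t\le T$, set $\hat F_t=N^{-1}\sum_i\hat\Lambda_i\,\hat\gamma_i(L)X_{it}$.

If some $\mathcal C_i$ is empty, set $\hat\Lambda=0$ and $\hat F=0$.

**Theorem 1.** *Suppose A.1, A.2 and (3) hold and $r\ge1$. With probability at least $1-1/(NT)$, the matrix $H=\hat\Lambda'\Lambda/N$ satisfies $\|H\|+\|H^{-1}\|\le C$, and*

$$\frac1T\sum_{t\le T}\|\hat F_t-HF_t\|^2\lesssim\frac1N+\frac1T.$$

#### 2.3.2 Forecast estimates and accuracy

Put $k=\ell^2$, $P=\ell^3$ and $R=\ell^4$. For an integer $h\ge32$, let $n=kh$. Let $w(z)=\sum_tw_tz^t$ be the positive multiple of $(1+z+\dots+z^{h-1})^k$ with $\|w\|=1$. The Fourier coefficients of a series $v$ on the window $[\tau,\tau+n)$ are

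$$Z_{\tau\omega}(v)=\sum_{t=0}^{n-1}w_te^{-\mathrm i\omega t}v_{\tau+t},\qquad \omega\in\{2\pi j/n:0\le j<n\}.$$

We write $\operatorname{avg}$ for the average over these $n$ frequencies.

A *candidate* $b=(b_0,\dots,b_N)$ consists of real polynomials of degree at most $P$ with $b_i(0)=0$ and $\|b_i\|_1\le\ell$, where $b_0$ is $\mathbb R^r$-valued. Its residual is

$$\operatorname{res}(b)=y-b_0(L)'\hat F-\sum_{i\ge1}b_i(L)X_i.$$

1. **Blocks.** Take $h=\lfloor T/\ell^{10}\rfloor$. After date $T_0$, place $\ell^3R$ consecutive blocks of length $(2q+3)n$. The last $n$ dates of a block form its window. Assign $R$ consecutive blocks to each of $\ell^3$ rounds, in time order. In a given round, sum over its windows to define
$$E_\omega(v)=\frac1{R\ell^3}\sum_\tau|Z_{\tau\omega}(v)|^2.$$

2. **Rounds.** Start with $b=0$ and $J=\emptyset$. In each round:

   (a) Fix $\nu_\omega=\max\{1,E_\omega(\operatorname{res}(b))\}$ and the seminorm $\|v\|_\nu^2=\operatorname{avg}\big(E_\omega(v)/\nu_\omega\big)$.

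   (b) Minimize $\|\operatorname{res}(b)\|_\nu$ over candidates supported on $J\cup\{0\}$.

   (c) Add to $J$ the series that lowers this minimum most, and refit. Do this $s\ell^{16q+10}$ times, or until all series are included.

   Call the final candidate $\hat b$.

3. **Smoothing.** Let $d_t=\min(t-P,T-t)$. If $d_t<32k$, put $\hat u_t=0$. Otherwise take the power of two $h$ with $kh\le d_t<2kh$. Let $\hat Z_{\tau\omega}$ equal $Z_{\tau\omega}(\operatorname{res}(\hat b))$ if its modulus exceeds $2\ell$, and zero otherwise. Put
$$\hat u_t=\operatorname{res}(\hat b)_t-\sum_{\tau=t-n+1}^{t}w_{t-\tau}\operatorname{avg}\big(e^{\mathrm i\omega(t-\tau)}\hat Z_{\tau\omega}\big).$$

4. **Own lags.** Fit an autoregression of order $p$ to $\hat u$ by least squares, with polynomial $\hat\phi=1-z\hat B^y$. Set $\hat m=y-\hat\phi(L)\hat u$. Let $z\hat\beta_i$ be $\hat\phi\hat b_i$ truncated at degree $p$, and let $\hat A$ be the coefficient of $z$ in $\hat b_0$.

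The whole procedure solves one semidefinite program and polynomially many convex quadratic programs, all of polynomial size.

**Theorem 2.** *Suppose A.1–A.3 and (3) hold. With probability at least $1-1/(NT)$:*

*(a)* $\displaystyle T^{-1}\|\hat m-m\|^2\lesssim\frac sT+\frac rN$;

*(b)* $\displaystyle\|H'\hat A-A\|_1+\|\hat B-B\|_1\lesssim\frac s{\sqrt T}+\sqrt{\frac{rs}N}$;

*(c) for every $z$ with $|z|=1$,*

$$\Big(\sum_{i:\gamma_i(z)=0}\Big|\hat b_i(z)-\frac{z\beta_i(z)}{\phi(z)}\Big|^2\Big)^{1/2}\lesssim\frac sT+\frac rN.$$

Parts (a) and (b) correspond to Pang's two statements. Part (c) gives the faster rate $\delta^2$ for the long-run multipliers at every unit-root frequency.

## 3 Results

### 3.1 Forecast models comparison

Suppose $N$ is polynomial in $T$, $p$ is polylogarithmic and $s=O(T^b)$. Then (a) gives consistency for every $b<1$, where Pang requires $b<1/2$. Part (b) gives consistency for $b<1/2$, provided $rs\ell^C/N\to0$.

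For random walks without factors, (a) and (c) improve the powers of $s$ in Mei and Shi (2024) from $s^2$ and $s^{3/2}$ to $s$. The assumptions are not nested, since they allow endogenous and non-Gaussian shocks.

The estimate has to change, because Pang's Lasso fails in our class.

**Proposition 1.** *There are models satisfying A.1–A.3, with $r=0$, $p=s=1$, $q=2$ and $N=16T^2+1$, with the following property. Let $W$ contain the first lags of $X$ and $y$. For any deterministic $\lambda_T\ge0$, let $\tilde B$ minimize $\|y-WB\|^2+2\lambda_T\|B\|_1$. Then*

$$\Pr\big(T^{-1}\|W\tilde B-m\|^2>0.01\big)\to1.$$

### 3.2 Optimality and limitations

Take $\gamma_i=\phi=1$, $r=0$, standard shocks, and $\beta_i=\pm T^{-1/2}$ for $i\le s$. Changing one sign gives Kullback–Leibler divergence at most $2$. By Assouad's lemma, the squared Euclidean error is at least of order $s/T$ and the $L_1$ error at least of order $s/\sqrt T$. The Gram matrix of these $s$ columns exceeds $(T/4)I$ with high probability, so the prediction error is also at least of order $s/T$.

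Next take $r=1$, $\Lambda_i=A=1$, $B=0$ and i.i.d. standard factors. Given all the data, $m_t$ has conditional variance $1/(N+2)$ for $t\ge2$. Thus both terms of (a), and the first term of (b), are necessary up to logarithms.

The power of $\ell$ is large and grows with $q$, and the tuning is chosen for the proof. For exponentially large $N$ or rapidly growing $p$, condition (3) can be more restrictive than Pang's. Finally, (a) is an in-sample statement, as Pang's is, and $\hat m$ involves two-sided smoothing.

## 4 Conclusions

In the EFAVAR, unit roots of any location and multiplicity in the predictors cost at most logarithmic factors, even for polynomial-time estimates. Sharp logarithms, nonstationary factors and a matching out-of-sample bound are not settled here.

## Appendix: Proofs

A quantity is *negligible* if its modulus is at most $e^{-c\ell^2}$. It stays negligible after multiplication by $(NT)^C$. "W.h.p." means outside an event of negligible probability.

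For a power series $f$, let $\mathcal T(f)$ be the $T\times T$ lower triangular Toeplitz matrix of $f(L)$, and let $\|f\|_{[n]}^2=\sum_{j<n}|f_j|^2$.

We use two standard Gaussian facts. The first is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $g$, with probability at least $1-2e^{-x}$,

$$|\langle\mathcal Ag,\mathcal Bg\rangle-\operatorname{tr}\mathcal A'\mathcal B|\le C\|\mathcal B\|_{op}\big(\sqrt x\,\|\mathcal A\|+x\|\mathcal A\|_{op}\big). \tag{4}$$

The second is that the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$.

W.h.p. all $|e_{it}|$, $|\xi_{it}|$ and $\|F_t\|$ are at most $\ell$, so $|X_{it}|\le T^{q+1}$. On this event, the quantities to which we apply nets are $T^C$-Lipschitz in the polynomial coefficients. A net with approximation error below $T^{-2}$ therefore costs a factor $e^{C\ell}$ per coefficient in a union bound.

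**Lemma 1.** *Let $\gamma=\prod_{j\le q}(1-\alpha_jz)$ with $|\alpha_j|\le1$. For $n\le T$, put $\Gamma=\prod_j(1-\alpha_j^nz^n)$. Then $\Gamma/\gamma$ is a polynomial, $\|\Gamma\|_1\le2^q$, and $\|\mathcal T(1/\Gamma)\|_{op}\le(2T/n)^q$. For every complex polynomial $\psi$ of degree at most $n$,*

$$\|\psi/\gamma\|_{[T]}\le(4T/n)^q\|\psi/\gamma\|_{[(q+1)n]}.$$

*Proof:* The first three claims follow factor by factor from geometric series. The polynomial $\Gamma\psi/\gamma$ has degree less than $(q+1)n$, so its norm is at most $2^q\|\psi/\gamma\|_{[(q+1)n]}$. Now apply $\mathcal T(1/\Gamma)$. □

**Lemma 2.** *W.h.p., for all $i$ we have $\gamma_i\in\mathcal C_i$, and $\|\mathcal T(d/\gamma_i)\|_{op}\lesssim1$ for every $d\in\mathcal C_i-\gamma_i$.*

*Proof:* The Fourier sums of $e_i$ have variance at most $CT$, which gives the first claim.

Take $n=\lfloor T/\ell^3\rfloor$ in Lemma 1 and put $\psi=d\Gamma/\gamma_i$, a polynomial of degree at most $qn$. We have $\psi(L)e_i=\Gamma(L)d(L)X_i$. Hence the constraints bound the Fourier sums of $\psi(L)e_i$ by $2^{q+1}\ell\sqrt T$.

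Choose $\ell^2$ intervals of length $2qn$ in $[1,T_0]$, each preceded by a gap of length $qn$. Fix $d$ and $\omega$, and condition on $F$. The Fourier sums over these intervals are independent Gaussians. In each, at least $qn$ shocks $\xi_{it}$ have coefficients of modulus $|\psi(e^{\mathrm i\omega})|$. So, except with probability $2^{-\ell^2}$, one sum has modulus at least $c\sqrt n|\psi(e^{\mathrm i\omega})|$.

A union bound over $i$, $\omega$ and a net for $d$ gives $|\psi|\lesssim1$ on the frequency grid. Bernstein's derivative inequality extends this to the circle. Finally, $\mathcal T(d/\gamma_i)=\mathcal T(\psi)\mathcal T(1/\Gamma)$. □

**Theorem 1**

*Proof:* Put

$$d_i=\hat\gamma_i-\gamma_i,\quad D_i=\mathcal T(d_i/\gamma_i)e_i,\quad U_i=\mathcal T(d_i/\gamma_i)\xi_i,\quad x_i=\sqrt T\|d_i/\gamma_i\|_{[T]}.$$

By Lemma 2, $x_i\lesssim\sqrt T$. By Lemma 1 with $n$ a small fixed multiple of $T$, both $\mathcal T(d_i/\gamma_i)$ and its leading $T_0\times T_0$ block have Frobenius norm between $cx_i$ and $x_i$.

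Apply (4) with $x=\ell^3$ on nets of the polynomials that satisfy the operator bound of Lemma 2. W.h.p., with sums over either $t\le T_0$ or $t\le T$,

$$\begin{gathered}
\|D_i\|^2+\|U_i\|^2\le Cx_i^2+\ell^C,\qquad \langle U_i,D_i\rangle\ge cx_i^2-\ell^C,\\
|\langle\xi_i,D_i\rangle|\le\ell^2x_i+\ell^C,\qquad \|(U_i)_{i\in I}\|_{op}^2\le C\max_{i\in I}x_i^2+\ell^C\quad(|I|\le\ell).
\end{gathered} \tag{5}$$

The third form is centered at each net point because $d_i(0)=0$. The fourth bound also uses a union over $I$ and a net of its unit sphere, at total cost $e^{C\ell^2}$.

Restrict all matrices to $t\le T_0$. Let $x^2=\sum x_i^2$, and let $\varpi=\ell^C\lambda$ with $C$ large. Sort the series by decreasing $x_i$, split them into groups of $\ell$, and sum the last bound in (5). This gives

$$\|U\|_{op}\le\varpi+Cx/\sqrt\ell.$$

Put $\Psi=\hat\Pi-F\Lambda'$ and $Y=D-\Psi$, so that the fitted residual matrix is $\xi+Y$. Optimality gives

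$$\|Y\|^2\le2|\langle\xi,D\rangle|+2\|\xi\|_{op}\|\Psi\|_*+\lambda(\|F\Lambda'\|_*-\|\hat\Pi\|_*).$$

W.h.p. $\|\xi\|_{op}\le\lambda/4$. Since $F\Lambda'$ has rank at most $r$, the last bracket is at most $2\sqrt{2r}\|\Psi\|-\|\Psi\|_*$. Using (5),

$$\|Y\|^2+\tfrac\lambda2\|\Psi\|_*\le C\lambda(x+\varpi+\|Y\|).$$

Thus $\|Y\|\le C\sqrt{\lambda(x+\varpi)}$ and $\|\Psi\|_*\le C(x+\varpi)$. Testing $D=Y+\Psi$ against $U$ yields

$$cx^2-\varpi^2\le C(x+\varpi)\Big(\sqrt{\lambda(x+\varpi)}+\varpi+x/\sqrt\ell\Big).$$

As $\ell$ is large, $x\le C\varpi$, and then $\|\Psi\|_{op}\le C\varpi$.

By Weyl's inequality, $\|F\Lambda'(I-\hat\Lambda\hat\Lambda'/N)\|_{op}\le2\|\Psi\|_{op}$. Also $F'F\succeq cTI$ w.h.p., by (4). Together with A.2 and (3), these give $cI\preceq H'H\preceq CI$.

Finally, $\hat F_t-HF_t=N^{-1}\sum_i\hat\Lambda_i(\xi_{it}+D_{it})$. On the full sample its squared norm is at most $C(\|\xi\|_{op}^2+\|D\|^2)/N\lesssim(N+T)/N$. □

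We now prepare for Theorem 2. Let $u=\phi(L)^{-1}\varepsilon$. It is independent of $(X,F)$ and has covariance at most $CI$. W.h.p.

$$|u_t|\le\ell,\qquad |Z_{\tau\omega}(u)|\le\ell\quad\text{for all }t,h,\tau,\omega. \tag{6}$$

Let $b_i^*$ and $b_0^*$ be $z\beta_i/\phi$ and $z(H')^{-1}A/\phi$, truncated at degree $P$. By A.3 and Theorem 1, $b^*$ is a candidate and the truncation error is negligible. For a candidate $b$, put $\Delta_0=H'(b_0^*-b_0)$ and $\Delta_i=b_i^*-b_i$. Then

$$\operatorname{res}(b)=u+\chi+\rho,\qquad \chi=\Delta_0(L)'F+\sum_{i\ge1}\Delta_i(L)X_i,\qquad \|\rho\|^2\lesssim T\delta^2, \tag{7}$$

where $\rho$ is $-b_0(L)'(\hat F-HF)$ plus the truncation error.

Call $\Delta$ *admissible* if its polynomials have degree at most $P$ and $L_1$ norm at most $\ell^2$, and it involves at most $K=s\ell^{16q+14}$ series. Every error produced by the algorithm is admissible.

The process $\zeta_t=(F_t',\xi_t')'$ has spectral density between $I/M$ and $MI$. The transfer function from $\zeta$ to $\chi$ is

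$$G=\Big(\Delta_0'+\sum_i\Lambda_i'\frac{\Delta_i}{\gamma_i},\ \frac{\Delta_1}{\gamma_1},\dots,\frac{\Delta_N}{\gamma_N}\Big).$$

Define

$$f(\theta)=\|G(e^{-\mathrm i\theta})\|^2,\qquad \bar f=\min(f,T^{2q+3}),\qquad V_\omega=\ell^{-3}\int|w(e^{\mathrm i(\theta-\omega)})|^2\bar f(\theta).$$

The kernel $|w(e^{\mathrm i(\theta-\omega)})|^2$ has integral one in $\theta$ and average one in $\omega$. Since $w(1)\le\sqrt n$, the definition of $w$ also gives

$$w_t^2\le k/h,\qquad |w(z)|\le\sqrt n\,e^{-k}\quad\text{if }|z|\le1+1/T\text{ and }|z-1|\ge12/h. \tag{8}$$

Call $\omega$ *regular* if $|e^{\mathrm i\omega}-\alpha_{ij}|\ge26/h$ for all roots of the series involved in $\Delta$. At most $CKk\le KP$ frequencies are not regular. Let $I_\omega=\{\theta:|e^{\mathrm i\theta}-e^{\mathrm i\omega}|\le13/h\}$.

**Lemma 3.** *Let $\Delta$ be admissible, let $\omega$ be regular, and let the window lie in $(P,T]$. When all $|X_{it}|\le T^{q+1}$, the coefficient $Z_{\tau\omega}(\chi)$ differs negligibly from*

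$$Y_{\tau\omega}=\sum_{t=-P}^{n-1}g_t\zeta_{\tau+t}.$$

*The row vectors $g_t$ depend on neither $\tau$ nor the shocks. Uniformly in $\theta$, $\sum_tg_te^{\mathrm it\theta}$ differs negligibly from $w(e^{\mathrm i(\theta-\omega)})G(e^{-\mathrm i\theta})1_{I_\omega}(\theta)$.*

*Proof:* The term $\Delta_0(L)'F$ has this form by (8). For a series $i$, let $W(z)=w(e^{-\mathrm i\omega}z)$ and $\gamma^*(z)=\prod_j(z-\alpha_{ij})$. Divide to get $W=\gamma^*Q+Q_0$ with $\deg Q_0<q$.

Let $|z|\le1$ and $|z-e^{\mathrm i\omega}|\ge13/h$. Then

$$Q(z)=\frac1{2\pi\mathrm i}\oint\frac{W(v)}{\gamma^*(v)(v-z)}\,dv,$$

where the contour bounds the union of the discs of radius $1/T$ about $z$ and the roots. On this contour the denominator has modulus at least $T^{-q-1}$, and $W$ is negligible by (8). Hence $Q(z)$ and $Q_0(z)$ are negligible. This holds on $|z|=1/2$, so the coefficients of $Q_0$ are negligible too.

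By (1),

$$Z_{\tau\omega}(\Delta_i(L)X_i)=\Delta_i(L)\big[L^{-q}Q(L^{-1})e_i+Q_0(L^{-1})X_i\big]_\tau.$$

The second term is negligible. The first has the stated support, and its symbol at $z=e^{\mathrm i\theta}$ is $\Delta_i(1/z)z^qQ(z)$. Off $I_\omega$ this is negligible. On $I_\omega$ it equals $\Delta_i(1/z)(W-Q_0)(z)/\gamma_i(1/z)$, and there $|\gamma_i(1/z)|\ge T^{-q}$. Sum over $i$. □

**Lemma 4.** *W.h.p. the following hold for all admissible $\Delta$.*

*(a) In each round, all but $3KP$ frequencies satisfy*

$$E_\omega(\chi)\le C(V_\omega+1/T),\qquad V_\omega\le C(E_\omega(\chi)+1/T).$$

*(b) For each $h\ge32$ and each window in $(P,T]$, all but $3KP$ frequencies satisfy $|Z_{\tau\omega}(\chi)|^2\le\ell^8(V_\omega+1/T)$.*

*Proof:* Fix $\Delta$ and consider regular frequencies, for which $f=\bar f$ on $I_\omega$. By Lemma 3, $\sigma_\omega^2=\mathbb E|Y_{\tau\omega}|^2$ is within constant factors of $\ell^3V_\omega$, up to a negligible term. Put $\bar Y_{\tau\omega}=Y_{\tau\omega}/(\sigma_\omega^2+1/T)^{1/2}$.

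Within one window, covariances are negligible unless $I_\omega$ and $I_{\omega'}$ intersect. So the covariance matrix of $\bar Y$ in that window has norm at most $Ck$. Different windows of a round involve disjoint dates. By the two-sided spectral bound on $\zeta$, their joint covariance is at most a constant times its block diagonal. Its norm is therefore also at most $Ck$.

Let $O$ be a set of $KP$ regular frequencies. By (4), except with probability $2e^{-c\ell^2KP}$, the sum $\sum_{\omega\in O}\sum_\tau|\bar Y_{\tau\omega}|^2$ over a round is within $R|O|/8$ of its mean. With the same probability, the sum for a single window is at most $\ell^4|O|$. A union bound over $O$, supports, a net for $\Delta$, rounds and windows costs only $e^{C\ell KP}$.

At each net point, therefore, each of the following occurs at fewer than $KP$ regular frequencies:

- $R^{-1}\sum_\tau|Y_{\tau\omega}|^2>2(\sigma_\omega^2+1/T)$;
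- $\sigma_\omega^2\ge1/T$ and $R^{-1}\sum_\tau|Y_{\tau\omega}|^2<\sigma_\omega^2/4$;
- for a given single window, $|\bar Y_{\tau\omega}|^2>\ell^4$.

Lemma 3 and the net approximation complete the proof. □

Lemma 4 leaves exceptional frequencies, which include the spectral peaks. The next lemma has no exceptions, and it is the reason each round uses new blocks.

**Lemma 5.** *Let $\kappa=\ell^{16q+7}$. W.h.p., in every round and for every $\omega$, the set $J$ and error $\chi$ at the start of the round satisfy*

$$\sum_{i\in S\setminus J}E_\omega(b_i^*(L)X_i)\le\kappa E_\omega(\chi).$$

*Proof:* For $i\in S$, define

$$\psi_i(z)=b_i^*(z)\sum_tw_te^{-\mathrm i\omega t}z^{n-1-t},\qquad a_i=\|\psi_i/\gamma_i\|_{[T]}^2.$$

The variance of $Z_{\tau\omega}(b_i^*(L)X_i)$ is at most $Ca_i$. Hence w.h.p. its squared modulus is at most $\ell^2a_i$ for all $i,\tau,\omega$.

The initial $J$ and $\Delta$ are determined before the round's first block. For $i\in S\setminus J$ we have $\Delta_i=b_i^*$. So the coefficient of $\xi_{i,\tau+n-1-j}$ in $Z_{\tau\omega}(\chi)$ is $(\psi_i/\gamma_i)_j$.

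Given everything before a block, the vector of $\zeta_t$ in that block is Gaussian with covariance at least $I/M$. Since $\deg\psi_i\le2n$, Lemma 1 bounds the conditional variance of $Z_{\tau\omega}(\chi)$ below by

$$c\sum_{i\in S\setminus J}\|\psi_i/\gamma_i\|_{[2(q+1)n]}^2\ge c\ell^{-16q}\sum_{i\in S\setminus J}a_i.$$

Whatever its conditional mean, $|Z_{\tau\omega}(\chi)|^2$ is at least a constant multiple of this bound with conditional probability at least $1/2$. Thus one of the $R$ windows succeeds, except with probability $2^{-R}$. The claim follows because $CR\ell^{16q+2}\le\kappa$. □

**Lemma 6.** *W.h.p. the error of $\hat b$ satisfies $\int\min(1,f)\lesssim\delta^2$.*

*Proof:* Consider one round. A superscript $+$ refers to its output, and unmarked quantities refer to its input. Let $\vartheta$ denote a quantity of the form $\ell^C\delta^2$, whose exponent may increase between lines but is the same in all rounds. By (7), (8) and Parseval's identity, $\operatorname{avg}E_\omega(\rho)\le\vartheta$ for every candidate.

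Put $\mu=\operatorname{avg}\min\{1,E_\omega(\chi+\rho)\}$. By (6), $E_\omega(u)\le1/\ell$. So $\nu_\omega$ is within constant factors of $1+E_\omega(\chi+\rho)$, and $O=\{\omega:\nu_\omega>1\}$ has at most $4\mu n$ elements. Lemma 5 gives

$$\Upsilon:=\sum_{i\in S\setminus J}\|b_i^*(L)X_i\|_\nu^2\le C\kappa(\mu+\vartheta).$$

*(1) Forward selection.* Let $\tilde b$ be an intermediate fit with set $\tilde J\supset J$, and let

$$g=\|\operatorname{res}(\tilde b)\|_\nu^2-\|\operatorname{res}(b^*)\|_\nu^2\le1.$$

Convexity and first-order optimality on $\tilde J\cup\{0\}$ give

$$g\le2\sum_{i\in S\setminus\tilde J}\langle\operatorname{res}(\tilde b),b_i^*(L)X_i\rangle_\nu.$$

Let $\eta=1/(\kappa\ell)$, and consider adding a single series $i\in S\setminus\tilde J$ with polynomial $\eta b_i^*$. The resulting decreases of the objective sum to at least $\eta g-\eta^2\Upsilon$. While $g>2\eta\Upsilon$, each step therefore reduces $g$ by at least $\eta g/(2s)$. After the prescribed number of steps,

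$$\|\operatorname{res}(b^+)\|_\nu^2\le\|\operatorname{res}(b^*)\|_\nu^2+C\mu/\ell+\vartheta. \tag{9}$$

*(2) Noise.* Let $v=\operatorname{res}(b^+)-\operatorname{res}(b^*)$. By Cauchy–Schwarz, the frequencies in $O$ contribute at most $\sqrt{4\mu/\ell}\,\|v\|_\nu$ to $|\langle u,v\rangle_\nu|$.

The other frequencies have weight one. They contribute $u'\mathcal M_Ov$, where $\mathcal M_O\succeq0$ depends only on $O$ and the round. By (8),

$$\|\mathcal M_O\|_{op}\le\frac{k}{hR\ell^3}=\frac1{n\ell^3}.$$

Condition on $(X,F)$, and fix $O$ and the support. Then $v$ lies in a fixed space of dimension at most $CKP$. Apply (4) to the projection of $\mathcal M_O^{1/2}u$ on the image of that space under $\mathcal M_O^{1/2}$. A union bound over supports and sets $O$ gives, w.h.p.,

$$|u'\mathcal M_Ov|^2\le\frac{C(KP+|O|\ell)}{n\ell^3}\,v'\mathcal M_Ov.$$

Altogether, $\langle u,v\rangle_\nu^2\le(C\mu/\ell+\vartheta)\|v\|_\nu^2$. Expanding (9) with (7) now yields

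$$\operatorname{avg}\big(E_\omega(\chi^+)/\nu_\omega\big)\le C\mu/\ell+\vartheta. \tag{10}$$

*(3) Potential.* Let

$$\Phi=\operatorname{avg}\log(1+V_\omega),\qquad \mu_0=\operatorname{avg}\min(1,V_\omega).$$

Discard the frequencies that are exceptional in Lemma 4(a) for the input or the output, and those with $E_\omega(\rho)>1$. They form a fraction at most $\vartheta$. On the remaining set $\mathcal G$ we have $\nu_\omega\le C(1+V_\omega)$. Also $\mu\le C\mu_0+\vartheta$. Hence (10) gives

$$\operatorname{avg}\Big(1_{\mathcal G}\frac{V_\omega^+}{1+V_\omega}\Big)\le C\mu_0/\ell+\vartheta.$$

Use $\log x\le x-1$ on $\mathcal G$, and $\log(1+V_\omega^+)\le C\ell$ elsewhere. Since $V/(1+V)\ge\frac12\min(1,V)$ and $\ell$ is large,

$$\Phi^+-\Phi\le\operatorname{avg}\Big(1_{\mathcal G}\frac{V_\omega^+-V_\omega}{1+V_\omega}\Big)+\vartheta\le-\frac{\mu_0}4+\vartheta.$$

Because $\Phi\le C\ell\mu_0$, we obtain $\Phi^+\le(1-c/\ell)\Phi+\vartheta$. Initially $\Phi\le C\ell$, so after $\ell^3$ rounds $\Phi\lesssim\delta^2$. Finally, Jensen's inequality gives $\int\log(1+\ell^{-3}\bar f)\le\Phi$, which proves the lemma. □

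**Theorem 2(a)**

*Proof:* All errors now refer to $\hat b$. By Lemma 6, the set $\{f>1\}$ has measure $\lesssim\delta^2$. Multiplying $f-1$ by $\prod|\gamma_i|^2$, over the series involved, gives a trigonometric polynomial of degree at most $P+qK$. So, apart from finitely many points, $\{f>1\}$ consists of at most $C(P+K)$ arcs.

Fix a bandwidth $h$ used in the smoothing step. The fraction of frequencies for which $I_\omega$ meets these arcs is $\lesssim\delta^2+s/n$. For every other frequency,

$$V_\omega\le\int|w(e^{\mathrm i(\theta-\omega)})|^2\min(1,f)+1/T.$$

Hence Lemma 4(b) gives, for each window,

$$\operatorname{avg}\min\{1,|Z_{\tau\omega}(\chi)|^2\}\lesssim\delta^2+s/n. \tag{11}$$

By (6), thresholding satisfies

$$|\hat Z_{\tau\omega}-Z_{\tau\omega}(\chi+\rho)|\le3\min\{\ell,|Z_{\tau\omega}(\chi+\rho)|\}.$$

The synthesis sum in the smoothing step reconstructs any series from its unthresholded coefficients, because $\sum w_t^2=1$. By Cauchy–Schwarz and Parseval's identity, the dates that use $h$ contribute at most

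$$\sum_\tau\operatorname{avg}|\hat Z_{\tau\omega}-Z_{\tau\omega}(\chi+\rho)|^2$$

to $\|\hat u-u\|^2$. At most $4n$ windows occur in this sum. By (11) it is $\lesssim n\delta^2+s+\|\rho\|^2\lesssim T\delta^2$. There are at most $C\ell$ bandwidths, and the dates with $d_t<32k$ contribute $\lesssim1$. Therefore

$$\|\hat u-u\|^2\lesssim T\delta^2. \tag{12}$$

Let $\mathcal U$ be the $T\times p$ matrix of lags of $u$. By A.3, (4) and a net, w.h.p.

$$cTI\preceq\mathcal U'\mathcal U\preceq CTI,\qquad \|\mathcal U'\varepsilon\|+\|\varepsilon\|\lesssim\sqrt T.$$

By (12), replacing $u$ by $\hat u$ changes both $\mathcal U$ and $\phi(L)u=\varepsilon$ by $\lesssim\sqrt T\delta$. The normal equations and (3) then give

$$\|\hat\phi-\phi\|_1\lesssim\delta. \tag{13}$$

Consequently $\|\hat m-m\|=\|\phi(L)u-\hat\phi(L)\hat u\|\lesssim\sqrt T\delta$. □

**Theorem 2(b)**

*Proof:* On the unit circle, the definition of $G$ gives

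$$\sum_{i\ge1}|\Delta_i(e^{-\mathrm i\theta})|^2\le4^qf(\theta),\qquad \|\Delta_0(e^{-\mathrm i\theta})\|^2\le CKf(\theta).$$

The squared modulus of a vector polynomial of degree $P$ is at most $P+1$ times its integral. By Lemma 6 and (3), $\{f>1\}$ has measure at most $1/(4P)$, so it carries at most half of that integral. Hence

$$\sum_{i\ge1}\|\Delta_i\|^2\lesssim\delta^2,\qquad \|\Delta_0\|^2\lesssim s\delta^2. \tag{14}$$

By sparsity, $\sum_{i\ge0}\|\Delta_i\|_1\lesssim\sqrt s\,\delta$. The vector $A-H'\hat A$ is a coefficient of $\Delta_0$. Also $z\beta_i$ is $\phi b_i^*$ truncated at degree $p$, so

$$\sum_i\|\hat\beta_i-\beta_i\|_1\le\|\hat\phi\|_1\sum_{i\ge1}\|\Delta_i\|_1+\|\hat\phi-\phi\|_1\sum_{i\ge1}\|b_i^*\|_1\lesssim\sqrt s\,\delta.$$

Here we used (13) and the bound $\sum_{i\ge1}\|b_i^*\|_1\le C\sqrt{sp}$ from A.3. Equation (13) also covers $B^y$. □

**Theorem 2(c)**

*Proof:* By Lemma 6, there is $z'=e^{-\mathrm i\theta}$ with $|z'-z|\lesssim\delta^2$ and $f(\theta)\le1$, at which no $\gamma_i$ vanishes. If $\gamma_i(z)=0$, then $|\gamma_i(z')|\le2^{q-1}|z'-z|$. So the vector of the $\Delta_i(z')$ over these series has norm $\lesssim\delta^2$. By (14), its derivative along the circle is $\lesssim1$, and the same bound holds at $z$. The truncation error of $b^*$ is negligible. □

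**Proposition 1**

*Proof:* Let all shocks be independent and standard. Let $X_1$ be white noise and $y_t=X_{1,t-1}+\varepsilon_t$. For each $\omega_j=j\pi/(T+1)$, $1\le j\le T$, take $16T$ further series with polynomial $1-2z\cos\omega_j+z^2$. Their lagged columns are $\mathcal T_j\xi_i$, where $\mathcal T_j$ has entries $\sin((t-t')\omega_j)/\sin\omega_j$ for $t>t'$ and zero otherwise.

The weights $a_j=2\sin^2\omega_j/(T+1)$ sum to one, and orthogonality of the sines gives

$$\sum_ja_j\mathcal T_j\mathcal T_j'=\operatorname{diag}(0,1,\dots,T-1).$$

Let $v=y-W\tilde B$. The optimality conditions say that $|W_i'v|\le\lambda_T$, with equality if $\tilde B_i\ne0$. With probability tending to one, the shock matrix of every group has smallest singular value at least $2\sqrt T$. Then $\lambda_T^2\ge\|\mathcal T_j'v\|^2/4$ for all $j$, and so

$$\lambda_T^2\ge\frac14\sum_t(t-1)v_t^2.$$

Suppose that $\|v-\varepsilon\|=\|W\tilde B-m\|\le0.1\sqrt T$. With probability tending to one, this forces $\lambda_T\ge T/4$ and $|W_1'v|\le T/5$. Hence $\tilde B_1=0$.

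The fit is then the unique Lasso fit without column 1, which is a function of $y$ and the other series. Given those data, $m_2,\dots,m_T$ are independent Gaussians of variance $1/2$. That fit therefore has squared error at least $T/4$ with probability tending to one, which contradicts the supposition. □
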